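\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage[capitalise]{cleveref}

\renewcommand{\phi}{\varphi}
\newcommand{\prop}{\mathsf{Prop}}
\newcommand{\opS}{\mathsf{S}}
\newcommand{\opE}{\mathsf{E}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sL}{\mathsf{L}}
\DeclareMathOperator{\cl}{cl}

\newcommand{\ax}[1]{\textup{(#1)}}
\newcommand{\KS}{\ax{K$_{\opS}$}}
\newcommand{\TS}{\ax{T$_{\opS}$}}
\newcommand{\FS}{\ax{5$_{\opS}$}}
\newcommand{\KA}{\ax{K$_{\opA}$}}
\newcommand{\TA}{\ax{T$_{\opA}$}}
\newcommand{\FA}{\ax{5$_{\opA}$}}
\newcommand{\ES}{\ax{ES}}
\newcommand{\Inc}{\ax{Inc}}
\newcommand{\MP}{\ax{MP}}
\newcommand{\Nec}{\ax{Nec$_{\opA}$}}
\newcommand{\RS}{\ax{R$_{\opS}$}}

\begin{document}
\title{A Short Completeness Proof for the Logic of Expertise}
\author{Claude}
\date{Autonomous unpublished manuscript}
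\institute{}
\maketitle

\begin{abstract}
We give a short proof of Singleton's soundness and completeness theorem for the
logic of \emph{expertise}, in which a single information source is modelled by
a family of sets closed under complements and arbitrary intersections. The
original proof passes through the relational semantics of S5. Ours reads the
family directly off the soundness formulas. Only finitely many of these are
needed to refute a given non-theorem, so the family can be taken finite, and
infinite intersections then require no argument. The only result we assume is
Lindenbaum's Lemma from propositional logic. One further step gives strong
completeness for local consequence.
\end{abstract}

\section{Introduction}

A report from a source who is competent on only some matters may be false and
still be informative. Singleton~\cite{singleton2021} proposed a modal logic for
such reports. It has an operator $\opE$ for \emph{expertise}, an operator
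$\opS$ for \emph{soundness}, or truth as far as the source is able to judge,
and the universal modality $\opA$. The main result
of~\cite{singleton2021}, Theorem~2 there, is that a Hilbert system $\sL$ proves
exactly the valid formulas.

In this paper we prove that theorem directly. The idea is as follows. On a
suitable set of maximal consistent sets, the axioms say that the formulas
$\opS\phi$ define a field of sets, in which $\opS\phi$ defines the least member
containing the set defined by $\phi$. This is already the truth condition for
$\opS$. The one thing missing is closure of the field under infinite
intersections, and we obtain it by passing to a \emph{finite subfield}, leaving
the states as they are.

The proof in~\cite{singleton2021} has five stages: a bijection between
expertise sets and equivalence relations; a truth-preserving translation into
epistemic logic; a canonical model with two accessibility relations, which
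gives completeness for an auxiliary class of ``augmented'' frames; a generated
submodel argument; and a second translation to eliminate $\opE$. The third and
fourth stages could be shortened by quoting completeness of S5 with the
universal modality (see~\cite{goranko1992,baire2024}), but this only moves the
canonical model into the citation. Our proof of the theorem needs neither
translation, no accessibility relation and no auxiliary semantics. It also does
without the existence lemma for $\opS$, the step of a relational proof which
constructs a state witnessing $\opS\phi$. The framework was developed further
in~\cite{thesis2022,singletonbooth2022,singletonbooth2023}.\footnote{As we
recall it, \cite{singletonbooth2023} also treats weaker closure conditions and
strong completeness, and handles the present case through relational models. We
were unable to consult the full texts of~\cite{thesis2022,singletonbooth2023},
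so our detailed comparison is with~\cite{singleton2021}.}

The ingredients we use are classical. Halmos~\cite{halmos1956} showed that the
range of an S5 possibility operator is a Boolean subalgebra with a least
element above each element of the algebra; \cref{lemma:field} is a version of
this, proved here from the axioms of $\sL$. Refuting a formula by recomputing
closures in a finite subalgebra goes back to McKinsey~\cite{mckinsey1941}.
Building a canonical structure from the sets defined by modal formulas is
familiar from the topological semantics of S4~\cite{aiello2003}, and our choice
of states is the usual one for the universal
modality~\cite{blackburn2001,goranko1992}.

\textbf{Contribution and paper outline.} What we contribute is the proof
obtained by combining these ideas; the theorem and the axioms are Singleton's.
\Cref{sec:framework} recalls the language and its semantics.
\Cref{sec:axiomatisation} contains the whole proof of soundness and (weak)
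completeness, which is the result stated in~\cite{singleton2021}.
\Cref{sec:strong} adds the step needed for infinite sets of premises.

\section{Expertise and Soundness}
\label{sec:framework}

The definitions in this section are those of~\cite{singleton2021}.

\subsection{Syntax}

Starting from a countable set $\prop$ of variables $p$, the formulas of $\cL$
are given by
\[
    \phi ::= p \mid \neg\phi \mid \phi \wedge \phi \mid \opE\phi \mid \opS\phi
    \mid \opA\phi .
\]
The symbols $\rightarrow$, $\leftrightarrow$ and $\top$ have their usual
definitions. Informally, $\opE\phi$ says that the source is an expert on
$\phi$, $\opS\phi$ that a report of $\phi$ would be sound, and $\opA\phi$ that
$\phi$ is true everywhere.

\subsection{Semantics}

\begin{definition}
An \emph{expertise set} on a set $X$ of states is a family $P \subseteq 2^X$
such that
\begin{enumerate}
    \item[] \textbf{(P1)} $X \in P$;
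    \item[] \textbf{(P2)} $P$ is closed under complements in $X$;
    \item[] \textbf{(P3)} $P$ is closed under arbitrary intersections.
\end{enumerate}
We call $(X, P)$ an \emph{expertise frame}. Adding a valuation
$v: \prop \to 2^X$ gives an \emph{expertise model} $M = (X, P, v)$.
\end{definition}

A family satisfying \textbf{(P1)} and \textbf{(P2)} and closed under binary
intersections is a \emph{field of sets}. Every finite field of sets is an
expertise set.

\begin{definition}
The \emph{truth set} $\|\phi\| \subseteq X$ of a formula in an expertise model
$M = (X, P, v)$ is given by $\|p\| = v(p)$,
$\|\neg\phi\| = X \setminus \|\phi\|$,
$\|\phi \wedge \psi\| = \|\phi\| \cap \|\psi\|$ and
\begin{align*}
    x \in \|\opE\phi\| &\iff \|\phi\| \in P, \\
    x \in \|\opS\phi\| &\iff x \in V \text{ whenever }
        \|\phi\| \subseteq V \in P, \\
    x \in \|\opA\phi\| &\iff \|\phi\| = X .
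\end{align*}
A formula $\phi$ is \emph{true at} $x$ if $x \in \|\phi\|$, and \emph{valid} if
it is true at every state of every expertise model.
\end{definition}

For $U \subseteq X$, put $\cl U = \bigcap\{V \in P \mid U \subseteq V\}$. By
\textbf{(P1)} and \textbf{(P3)} this is the least member of $P$ containing $U$.
Hence
\begin{equation}
\label{eqn:closure}
    \|\opS\phi\| = \cl\|\phi\|,
    \qquad\text{and}\qquad
    U \in P \iff \cl U \subseteq U .
\end{equation}

\begin{example}
As a variant of the example in~\cite{singleton2021}, take a surveyor who can
tell whether a house is damp ($p$) but not whether prices will rise ($q$). Let
$X$ consist of the four assignments to $p$ and $q$, and let
$P = \{\emptyset, \|p\|, \|\neg p\|, X\}$. Then $\cl\|p \wedge q\| = \|p\|$, so
the report $p \wedge q$ is sound exactly when the house is damp.
\end{example}

\section{Axiomatisation}
\label{sec:axiomatisation}

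The system $\sL$ of~\cite{singleton2021} consists of all $\cL$-instances of
propositional tautologies together with the schemes and rules in
\cref{tab:axioms}. We write $\vdash \phi$ when $\phi$ is a theorem of $\sL$.

\begin{table}
    \centering
    \caption{The system $\sL$.}
    \label{tab:axioms}
    \begin{tabular}{l@{\quad}l}
        \hline
        \KS  & $\opS\phi \wedge \neg\opS\psi \rightarrow
                \opS(\phi \wedge \neg\psi)$ \\
        \TS  & $\phi \rightarrow \opS\phi$ \\
        \FS  & $\opS\neg\opS\phi \rightarrow \neg\opS\phi$ \\
        \KA  & $\opA(\phi \rightarrow \psi) \rightarrow
                (\opA\phi \rightarrow \opA\psi)$ \\
        \TA  & $\opA\phi \rightarrow \phi$ \\
        \FA  & $\neg\opA\phi \rightarrow \opA\neg\opA\phi$ \\
        \ES  & $\opE\phi \leftrightarrow \opA(\opS\phi \rightarrow \phi)$ \\
        \Inc & $\opA\phi \rightarrow \neg\opS\neg\phi$ \\
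        \hline
        \MP  & $\phi,\ \phi \rightarrow \psi \ /\ \psi$ \\
        \Nec & $\phi \ /\ \opA\phi$ \\
        \RS  & $\phi \leftrightarrow \psi \ /\
                \opS\phi \leftrightarrow \opS\psi$ \\
        \hline
    \end{tabular}
\end{table}

\begin{theorem}[Singleton]
\label{thm:main}
A formula of $\cL$ is a theorem of $\sL$ if and only if it is valid.
\end{theorem}

We begin with the easier direction.

\begin{lemma}
\label{lemma:soundness}
Every theorem of $\sL$ is valid.
\end{lemma}

\begin{proof}
Fix an expertise model, write $U = \|\phi\|$ and $V = \|\psi\|$, and use
\cref{eqn:closure}. For \KS{}, the set $\cl V \cup \cl(U \setminus V)$ contains
$U$ and lies in $P$ by \textbf{(P2)} and \textbf{(P3)}, so it contains $\cl U$.
Axiom \TS{} says that $U \subseteq \cl U$. Axiom \FS{} holds because
$X \setminus \cl U \in P$, and \Inc{} because $\cl\emptyset = \emptyset$. Each
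side of \ES{} is true at a state iff $\cl U \subseteq U$. Axioms \KA{}, \TA{}
and \FA{} hold because $\|\opA\phi\|$ is $X$ when $U = X$ and is empty
otherwise. Finally, tautologies are true at all states, and the three rules
preserve this property; for \RS{}, note that $U = V$ implies $\cl U = \cl V$.
\qed
\end{proof}

For completeness we need only the following propositional
facts~\cite[Sect.~4.2]{blackburn2001}. A set of formulas is \emph{consistent}
if $\sL$ does not prove the negation of any finite conjunction of its members.
A maximal consistent set (MCS) contains all theorems, is closed under \MP{},
contains $\neg\phi$ iff it omits $\phi$, and contains $\phi \wedge \psi$ iff it
contains both conjuncts. \emph{Lindenbaum's Lemma} states that every consistent
set extends to an MCS. In particular, if a set contains all theorems, is closed
under \MP{} and omits $\phi$, then it extends to an MCS which omits $\phi$.

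Given an MCS $\Gamma$, define
\begin{gather*}
    G = \{\phi \mid \opA\phi \in \Gamma\},
    \qquad
    X = \{x \mid x \text{ is an MCS and } G \subseteq x\}, \\
    |\phi| = \{x \in X \mid \phi \in x\}.
\end{gather*}
Then $\Gamma \in X$ by \TA{}. The map $\phi \mapsto |\phi|$ takes negation to
complement and conjunction to intersection, and
$\vdash \phi \rightarrow \psi$ implies $|\phi| \subseteq |\psi|$. Our aim is to
turn the sets $|\phi|$ into truth sets. We deal first with $\opA$ and then with
$\opS$.

\begin{lemma}
\label{lemma:universal}
If $|\phi| \ne X$ then $|\opA\phi| = \emptyset$, and if $|\phi| = X$ then
$|\opA\phi| = X$.
\end{lemma}

\begin{proof}
If $|\phi| \ne X$ then $\phi \notin G$, so $\neg\opA\phi \in \Gamma$. By \FA{}
we get $\neg\opA\phi \in G$, and so $|\opA\phi| = \emptyset$.

Now let $|\phi| = X$. The set $G$ contains all theorems by \Nec{} and is closed
under \MP{} by \KA{}, so Lindenbaum's Lemma gives $\phi \in G$. Thus
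$\opA\phi \in \Gamma$, and $|\neg\opA\phi| \ne X$. By \FA{} and the first part,
$|\neg\opA\phi| \subseteq |\opA\neg\opA\phi| = \emptyset$. \qed
\end{proof}

\begin{lemma}
\label{lemma:field}
The family $Q = \{|\opS\phi| : \phi \in \cL\}$ is a field of sets on $X$, and
for each $\phi$ the least member of $Q$ containing $|\phi|$ is $|\opS\phi|$.
\end{lemma}

\begin{proof}
By \TS{} we have $|\phi| \subseteq |\opS\phi|$, and in particular
$X = |\opS\top| \in Q$. By \TS{} and \FS{} we have
$|\neg\opS\theta| = |\opS\neg\opS\theta|$ for every $\theta$, so $Q$ is closed
under complements.

Suppose $|\phi| \subseteq U \in Q$. Choose $\theta$ with
$X \setminus U = |\opS\theta|$ and put $\psi = \neg\opS\theta$, so that
$U = |\psi| = |\opS\psi|$. Applying \KS{}, \RS{} and \Inc{} in turn,
\[
    |\opS\phi| \setminus U
    \subseteq |\opS(\phi \wedge \neg\psi)|
    = |\opS\neg\neg(\phi \wedge \neg\psi)|
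    \subseteq X \setminus |\opA\neg(\phi \wedge \neg\psi)| .
\]
Since $|\phi| \subseteq |\psi|$, the last set is empty by
\cref{lemma:universal}. Hence $|\opS\phi| \subseteq U$.

Finally, if $U, V \in Q$ then $U \cap V = |\alpha|$ for a conjunction $\alpha$.
By what we have just shown,
$|\alpha| \subseteq |\opS\alpha| \subseteq U \cap V$, so
$U \cap V = |\opS\alpha| \in Q$. \qed
\end{proof}

Any expertise set which produces the same least supersets as $Q$ now gives the
right truth sets.

\begin{lemma}
\label{lemma:truth}
Let $\Sigma \subseteq \cL$ be closed under subformulas, and let $P$ be an
expertise set on $X$ in which $\cl|\phi| = |\opS\phi|$ for all
$\phi \in \Sigma$. Put $v(p) = |p|$. Then $\|\phi\| = |\phi|$ in $(X, P, v)$
for all $\phi \in \Sigma$.
\end{lemma}

\begin{proof}
We use induction on formulas; variables and Boolean connectives are immediate.
Let $\phi \in \Sigma$ satisfy $\|\phi\| = |\phi|$. Then
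$\|\opA\phi\| = |\opA\phi|$ by \cref{lemma:universal}, and
$\|\opS\phi\| = \cl|\phi| = |\opS\phi|$. By \ES{} and \cref{lemma:universal},
the set $|\opE\phi| = |\opA(\opS\phi \rightarrow \phi)|$ is $X$ if
$|\opS\phi| \subseteq |\phi|$ and is empty otherwise. By \cref{eqn:closure}
this inclusion holds iff $\|\phi\| \in P$, so $\|\opE\phi\| = |\opE\phi|$. \qed
\end{proof}

\begin{proof}[\cref{thm:main}]
In view of \cref{lemma:soundness}, it remains to refute a given non-theorem
$\chi$. Choose the MCS $\Gamma$ so that $\chi \notin \Gamma$. Let $\Sigma$ be
the set of subformulas of $\chi$, and let $P$ be the field of sets on $X$
generated by the sets $|\opS\phi|$ with $\phi \in \Sigma$. Being finitely
generated, $P$ is finite, and is therefore an expertise set. For
$\phi \in \Sigma$, \cref{lemma:field} gives $|\opS\phi| \in P \subseteq Q$ and
hence $\cl|\phi| = |\opS\phi|$. By \cref{lemma:truth},
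$\Gamma \notin |\chi| = \|\chi\|$, so $\chi$ is not valid. \qed
\end{proof}

Note that we could not simply have taken $P = Q$.

\begin{example}
Let $\prop$ be infinite. Consider the model whose states are all assignments
$\prop \to \{0,1\}$, with the natural valuation and with every set of states in
the expertise set. Here $\opS\phi$ has the same truth set as $\phi$, so every
formula has the same truth set as a propositional one. Let $\Gamma$ be the set
of formulas true at some state. Then $G$ consists of the formulas true at all
states, $X$ can be identified with the set of assignments, and $Q$ consists of
the sets which depend on finitely many variables. Each $|p|$ lies in $Q$, but
the singleton $\bigcap_{p \in \prop}|p|$ does not.
\end{example}

\section{Strong Completeness}
\label{sec:strong}

To satisfy infinitely many formulas at once we enlarge $Q$ instead of shrinking
it. This is the only place where we need the usual existence argument for
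canonical models~\cite[Sect.~4.2]{blackburn2001}.

\begin{theorem}
\label{thm:strong}
For every consistent $\Phi \subseteq \cL$ there is a state of an expertise
model at which all members of $\Phi$ are true. That is, $\sL$ is strongly
complete for local consequence over expertise frames.
\end{theorem}

\begin{proof}
Extend $\Phi$ to an MCS $\Gamma$, and define $G$, $X$ and $Q$ as before. Write
$x \sim y$ if $x$ and $y$ lie in the same members of $Q$. The unions of
$\sim$-classes form an expertise set $P \supseteq Q$. By \cref{lemma:truth}
with $\Sigma = \cL$, it is enough to show $\cl|\phi| = |\opS\phi|$ for all
$\phi$. As $|\phi| \subseteq |\opS\phi| \in P$, we need only show that
$x \in |\opS\phi|$ and $|\phi| \subseteq U \in P$ imply $x \in U$.

Let $\Delta = \{\theta : x \in |\theta| \in Q\}$. By \cref{lemma:field},
$\Delta$ contains $\top$ and is closed under conjunction. For
$\theta \in \Delta$ the set $|\theta|$ meets $|\phi|$; otherwise
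$X \setminus |\theta|$ would be a member of $Q$ containing $|\phi|$ but not
$x$, contrary to \cref{lemma:field}. So each finite subset of
$G \cup \Delta \cup \{\phi\}$ is contained in a member of $X$, and the whole
set extends to an MCS $y$. Then $y \in |\phi| \subseteq U$, and $y$ lies in
every member of $Q$ containing $x$. Since $Q$ is closed under complements,
$x \sim y$, and so $x \in U$. \qed
\end{proof}

\section{Conclusion}

We have proved Singleton's axiomatisation sound and complete while working
with expertise sets throughout. The axioms for $\opA$ supply the states, the
axioms for $\opS$ together with \Inc{} supply a field of sets, and \ES{}
settles one case of a single induction on formulas. The proof also shows that
every non-theorem fails in a model whose expertise set is finite.

The same plan may be useful for other logics whose semantics require closure
under infinite intersections. Our proof of \cref{lemma:field} relies on \FS{},
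however, so expertise which is not closed under complements would need a
different argument at that point.

\end{document}
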